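\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\VC}{\operatorname{VC}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\dead}{\mathsf{dead}}
\newcommand{\anon}{\mathsf{anon}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Efficient Sanitization:\\ Pure and Approximate Differential Privacy Are Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beimel, Nissim, and Stemmer showed that a sanitizer, that is, a private generator of synthetic data, can need far fewer samples under {\em approximate} differential privacy than under {\em pure} differential privacy. We show that this gap has no analogue for polynomial time. Every class of predicates over $\{0,1\}^d$ of polynomial VC dimension that can be sanitized to error $\alpha$ in time $\poly(d,1/\alpha)$ with approximate privacy can be so sanitized with pure privacy. The usual way to remove $\delta$ needs it to be exponentially small. Our transformation needs only $\delta\le 0.99/n$, where $n$ is the size of the database.

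The transformation repeatedly runs the sanitizer on its own output. We show that the privacy failures then form a branching process with mean offspring about $n\delta$, which dies out exponentially fast. The error grows by a factor of $O(1+d/\log\frac{1}{n\delta})$. In the formulation in which the sanitizer outputs one row at a time, we prove that this factor is optimal for transformations that are oblivious to the sanitizer and to the class, and that the condition $n\delta<1$ is sharp. As an application, an efficient approximate-private sanitizer and an efficient non-private consistency algorithm together give an efficient pure-private proper learner.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} comes in a pure and an approximate version~\cite{DKMMN06}, and it is a basic problem to understand what the relaxation buys. Beimel, Nissim, and Stemmer~\cite{BNS} studied this problem for the sample complexity of learning and of sanitization, and found large gaps for both. We study it for the running time of sanitization.

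\paragraph{Differential privacy.}
Pure $\eps$-privacy asks that changing one row of the database change the probability of each outcome by a factor of at most $e^{\eps}$. Approximate $(\eps,\delta)$-privacy also tolerates an additive term $\delta$. Such an algorithm may publish a given row in the clear with probability $\delta$. For a database of $n$ rows, $n\delta$ therefore bounds the expected number of rows that leak in this way.

There are two standard efficient ways to improve $\delta$ in an arbitrary algorithm. Running it on a random part of a larger database decreases $\delta$, but leaves the product of $\delta$ and the database size unchanged. Mixing its output with the uniform distribution removes $\delta$, but only if $\delta$ is already below the reciprocal of the number of possible outputs. Neither method gives pure privacy in polynomial time if, say, $\delta=n^{-\log n}$ and the output is a string of $n^{0.1}$ bits.

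\paragraph{Sanitization.}
A sanitizer~\cite{BLR} for a class $C$ of predicates over $\{0,1\}^d$ privately turns a database into a synthetic one in which every predicate of $C$ has about the same frequency. For point functions and for thresholds, pure privacy requires $\Omega(d)$ rows, whereas approximate privacy requires only $O(1)$ and $2^{O(\log^* d)}$ rows, respectively~\cite{BBKN,BNS}. Still, $\poly(d,\VC(C))$ rows always suffice for pure privacy~\cite{BLR}. The obstacle to using this general bound is time: under cryptographic assumptions, even very simple classes have no efficient sanitizer~\cite{DNRRV,UV}. This leads to the following question.

\begin{quote}
{\em Is there a class that can be sanitized in polynomial time with approximate privacy, but not with pure privacy?}
\end{quote}

One might expect a positive answer. A sanitizer could hide an input row inside its output with a small probability, in a way that no efficient test detects, and it is not clear how to get rid of a failure that cannot be seen. We show that the answer is negative.

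\subsection{Our Contributions}

\paragraph{Tools.} We use one definition and one algorithm.
\begin{itemize}
\item {\bf Samplers.} A sampler outputs a single synthetic row, and has to be accurate only in expectation. We call $n\delta$ its {\em leak rate}. Every sanitizer gives a sampler. Publishing a random row of the database is a sampler of leak rate exactly~$1$.
\item {\bf Regeneration.} We use the sampler to replace the database by a synthetic database of the same size, and repeat this $k$ times. If the leak rate is at most $\rho<1$, the result is private with $\delta=O(\rho^{k/2})$. The error is multiplied by $k$, and the number of calls to the sampler is polynomial in $k$ (Theorem~\ref{thm:amplify}). The algorithm never tries to detect a leak and never evaluates a predicate.
\end{itemize}

\paragraph{Implications for Sanitization.}
Our main result, Theorem~\ref{thm:main}, says that the following are equivalent for every class of polynomial VC dimension: having an efficient pure-private sanitizer; having an efficient approximate-private sanitizer whose leak rate is bounded away from $1$; and having an efficient sampler of leak rate $1-1/\poly(d)$. In the last two conditions $\eps$ may be logarithmically large. So an efficient sampler that leaks noticeably less than a random row does can be upgraded to pure privacy. If one-way functions exist, the statement is false at leak rate $1$.

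\paragraph{Implications for Private Learning.}
Beimel et al.~\cite{BNS} reduced proper private learning to sanitization. We obtain a reduction that also strengthens the privacy guarantee. An efficient {\em approximate}-private sanitizer, together with an efficient non-private algorithm for finding a consistent concept, gives an efficient {\em pure}-private proper learner (Theorem~\ref{thm:learn}).

\paragraph{The Price of Purity.}
To end with constant error, our transformation needs a sampler whose error is at most a small constant times $\min\{1,\log(1/\rho)/d\}$. Theorem~\ref{thm:lower} shows that this is necessary, up to the constant and for every $\rho$, for any transformation that only runs the sampler and makes at most $2^{o(d)}$ calls.

\paragraph{Scope.}
The equivalence concerns sanitizers that output a database and whose running time is polynomial in $1/\alpha$. We do not prove it for sanitizers that output a data structure, or for those that achieve only one fixed error. It does not improve the known bounds on sample complexity. For a sanitizer that accepts any $\delta$ and runs in time polynomial in $\log(1/\delta)$, mixing already gives pure privacy. What is new is that no such assumption is needed.

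\subsection{Open Questions}
Our transformation squares the size of the database, and we do not know whether a nearly linear dependence on $n$ is possible. Our lower bound is for oblivious transformations, and it would be interesting to know when access to the predicates avoids the loss in accuracy.

\subsection{Other Related Work}
Removing an exponentially small $\delta$ by mixing is folklore. Lin et al.~\cite{LWMW} develop it systematically, also for continuous outputs, and we use it as our last step. Bun, Nelson, and Stemmer~\cite{BNeS} convert approximate into pure privacy for non-interactive protocols in the local model. If running time is ignored, $\delta$ can be decreased by passing through replicability~\cite{Stable} and, for PAC learning, through the characterization of Dharangutte and Sanyal~\cite{DS}. Noivirt, Sorrell, and Tsfadia~\cite{NST} show a limitation of generic efficient conversions from replicability to pure privacy. Recent work gives polynomial-time pure-private algorithms for particular problems~\cite{Structured}, and establishes the conjectured error rate of pure-private query release~\cite{Fitz,Zou}. We are not aware of an earlier efficient transformation of arbitrary sanitizers that starts from an inverse-polynomial $\delta$.

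Our analysis uses amplification by subsampling~\cite{KLNRS,BBG} and the composition theorem of Dwork, Rothblum, and Vadhan~\cite{DRV}. Hiding intermediate results is known to improve privacy in other settings, such as contractive iterations~\cite{FMTT} and the release of synthetic data from certain generative models~\cite{PBTB}. Algorithms that privately output one sample were studied by Raskhodnikova et al.~\cite{RSSS}, with a different notion of accuracy. Our lower bound follows the tracing approach of~\cite{DNRRV,UV}, with randomly relabeled strings in place of cryptography.

\section{Preliminaries}

\paragraph{Notations.}
The domain $X$ is finite or countable, and $X_d=\{0,1\}^d$. A database is a nonempty tuple of elements of $X$, called rows. The {\em distance} between two databases of the same size is the number of positions in which they differ. For a predicate $c:X\to\{0,1\}$, we write $Q_c(S)$ for the fraction of the rows of $S$ that satisfy $c$, and $P(c)=\Pr_{x\sim P}[c(x)=1]$ for a distribution $P$. Total variation distance is denoted by $\TV$. Algorithms may draw uniform integers from a given range and, in Section~\ref{sec:learn}, Laplace noise.

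\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06,DKMMN06}]
Distributions $P,P'$ are {\em $(\eps,\delta)$-close} if $P(F)\le e^{\eps}P'(F)+\delta$ and $P'(F)\le e^{\eps}P(F)+\delta$ for every event $F$. An algorithm is {\em $(\eps,\delta)$-private} if its output distributions on any two databases at distance $1$ are $(\eps,\delta)$-close. Privacy is {\em pure} if $\delta=0$.
\end{definition}

We use three immediate consequences. First, by integrating over level sets, $\E_P[f]\le e^{\eps}\E_{P'}[f]+\delta$ for every $[0,1]$-valued $f$. Second, the outputs on databases at distance $j$ are $(j\eps,je^{j\eps}\delta)$-close ({\em group privacy}). Third, the parameters of pure-private algorithms add up when they are run on the same database.

\begin{theorem}[\cite{DRV}, special case]\label{thm:comp}
Let $0<\kappa,\delta_0\le1$. If $R$ and $P'$ are $(\kappa,0)$-close, then the product distributions $R^N$ and $(P')^N$ are $\big(\kappa\sqrt{2N\ln(1/\delta_0)}+2N\kappa^2,\ \delta_0\big)$-close.
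\end{theorem}

For an algorithm $M$ on $X^n$ and $N>n$, let $M^{(N)}$ be the algorithm on $X^N$ that picks a uniformly random sequence of $n$ distinct positions and runs $M$ on the rows in these positions. Its output distribution does not depend on the order of the rows.

\begin{theorem}[Subsampling~\cite{BBG}]\label{thm:sub}
If $M$ is $(\eps,\delta)$-private, then $M^{(N)}$ is $\big(\frac nN(e^{\eps}-1),\ \frac nN\delta\big)$-private.
\end{theorem}

\subsection{Sanitization and Learning}

\begin{definition}[\cite{BLR,BNS}]
An {\em $(\alpha,\beta,\eps,\delta,n)$-sanitizer} for a class $C$ of predicates is an $(\eps,\delta)$-private algorithm that, on every $S\in X^n$, outputs a database $\hat S$ such that, with probability at least $1-\beta$, $|Q_c(\hat S)-Q_c(S)|\le\alpha$ for all $c\in C$.
\end{definition}

A {\em proper learner} for $C$ with error $\alpha$ and confidence $1-\beta$ receives independent examples from an arbitrary distribution $D$, labeled by an arbitrary $c\in C$. It outputs $h\in C$, and with probability at least $1-\beta$ we have $\Pr_{x\sim D}[h(x)\ne c(x)]\le\alpha$. A private learner~\cite{KLNRS} must in addition be private on all labeled databases.

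\begin{theorem}[Uniform convergence; see~\cite{AB}]\label{thm:vc}
There is $s(\eta,\beta)=O\big((\VC(C)+\ln(2/\beta))/\eta^2\big)$, at least $2$, with the following property. If $S$ consists of at least $s(\eta,\beta)$ independent samples from a distribution $P$, then with probability at least $1-\beta$, $|Q_c(S)-P(c)|\le\eta$ for all $c\in C$.
\end{theorem}

\section{Decreasing $\delta$ by Regeneration}

\subsection{Samplers}

\begin{definition}
An {\em $(\alpha,\eps,\delta,n)$-sampler} for $C$ is an $(\eps,\delta)$-private algorithm $M:X^n\to X$ such that
\[
\big|\Pr[c(M(S))=1]-Q_c(S)\big|\le\alpha\qquad\text{for all }S\in X^n\text{ and }c\in C.
\]
We call $\alpha$ its {\em bias} and $n\delta$ its {\em leak rate}.
\end{definition}

\begin{example}\label{ex:copy}
Outputting a random row is a $(0,0,1/n,n)$-sampler for every class.
\end{example}

\begin{observation}\label{obs:basic}
(i) Running an $(\alpha,\beta,\eps,\delta,n)$-sanitizer and returning a random row of its output is an $(\alpha+\beta,\eps,\delta,n)$-sampler. (ii) If $M$ has bias $\alpha$, then so does $M^{(N)}$.
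\end{observation}

\begin{proof}
In (i), the row satisfies $c$ with probability $\E[Q_c(\hat S)]$, and $\E|Q_c(\hat S)-Q_c(S)|\le\alpha+\beta$. In (ii), the subsample $T$ of $S$ has $\E[Q_c(T)]=Q_c(S)$.
\end{proof}

\subsection{Towards an Exponentially Small $\delta$}

This subsection is informal. Let $M$ have leak rate $\rho<1$. Given a database of $N\gg n$ rows, form a new database from $N$ independent runs of $M^{(N)}$, and consider the effect of changing one old row.

That row is read by about $n$ of the runs, and each of them leaks it with probability $\delta$. So about $\rho$ new rows depend on it in an uncontrolled way. Apart from these leaks, the distribution of each new row changes by a factor of $1\pm O(ne^{\eps}/N)$. Over the $N$ rows these small changes largely cancel, and they cost only about $ne^{\eps}/\sqrt N$ in the multiplicative privacy parameter.

After paying this small cost, we are left with two databases that differ in $\rho$ rows on average, instead of one. This is the situation we started from, so we can repeat. The differing rows behave like a subcritical branching process, and the additive privacy parameter is essentially the probability that it survives.

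Two points need care. The multiplicative cost grows with the number of differing rows, so we must show that the process never becomes large. Also, all generations must have the same size. Without the cancellation, each generation would have to be smaller than the previous one by a factor of about $n$, and the input would be exponentially large in the number of generations.

\subsection{Algorithm $Regenerate$}

\begin{center}
\fbox{\parbox{.94\textwidth}{
{\bf Algorithm $Regenerate$}\\
{\bf Parameters:} an $(\alpha,\eps,\delta,n)$-sampler $M$, a bound $\rho\in(0,1)$ with $n\delta\le\rho$, and $\xi\in(0,1/e]$. Let
\[
k=\left\lceil\frac{2\ln(1/\xi)}{\ln(1/\rho)}\right\rceil,\qquad
N=\left\lceil 32\,k^4n^2e^{2\eps}\ln(k/\xi)\right\rceil .
\]
{\bf Input:} a database $T_0\in X^N$.
\begin{enumerate}
\item For $t=1,\dots,k$, let $T_t\in X^N$ consist of the outputs of $N$ independent runs of $M^{(N)}$ on $T_{t-1}$.
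\item Output the first row of $T_k$.
\end{enumerate}}}
\end{center}

We begin with the privacy analysis. The first claim separates the multiplicative and the additive parts of closeness. It is a variant of a lemma of~\cite{DRV}.

\begin{claim}\label{claim:clip}
If $P,P'$ are $(\kappa,\tau)$-close distributions on $X$, then there is a distribution $R$ such that $R,P'$ are $(\kappa,0)$-close and $\TV(P,R)\le\tau$.
\end{claim}

\begin{proof}
Let $R_0(x)$ be the point of $[e^{-\kappa}P'(x),e^{\kappa}P'(x)]$ nearest to $P(x)$. By closeness,
\[
\sum_x(P-R_0)_+=\sum_x(P-e^{\kappa}P')_+\le\tau,\qquad
\sum_x(R_0-P)_+=e^{-\kappa}\sum_x(P'-e^{\kappa}P)_+\le\tau .
\]
If $R_0$ has total mass at most $1$, let $R$ be a convex combination of $R_0$ and $e^{\kappa}P'$ of mass $1$. Then $R\ge R_0$, so $\TV(P,R)=\sum_x(P-R)_+\le\tau$. Otherwise let $R$ be a convex combination of $R_0$ and $e^{-\kappa}P'$ of mass $1$. Then $R\le R_0$, so $\TV(P,R)=\sum_x(R-P)_+\le\tau$. In both cases $e^{-\kappa}P'\le R\le e^{\kappa}P'$.
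\end{proof}

For the rest of this section, put
\[
\sigma=\sqrt\rho,\qquad \eps_0=\frac1{2k},\qquad \delta_0=\frac{\xi}{k}.
\]
The choice of $k$ gives $\sigma^k\le\xi$ and $1/k\le\ln(1/\sigma)$. Let $G(T)$ be the distribution of the database produced from $T$ by one iteration of Step~1. The next claim describes one iteration.

\begin{claim}\label{claim:step}
Let $T,T'\in X^N$ be at distance $j$, where $1\le j\le k$. There are jointly distributed databases $U,V\in X^N$ such that
\begin{enumerate}
\item $U$ has distribution $G(T)$;
\item the distribution of $V$ is $(\eps_0,\delta_0)$-close to $G(T')$;
\item the distance $J$ between $U$ and $V$ satisfies $\E[J]\le j\sigma$ and $\E[\sigma^{-J}]\le\sigma^{-j}$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $P,P'$ be the output distributions of $M^{(N)}$ on $T,T'$, so that $G(T)=P^N$ and $G(T')=(P')^N$. Put $\kappa=kne^{\eps}/N$. Then $\kappa\le1/k$, and hence $e^{\kappa}\rho\le\sigma$. By Theorem~\ref{thm:sub}, $M^{(N)}$ is $(\kappa/k,\rho/N)$-private. By group privacy, $P$ and $P'$ are $(\kappa,j\sigma/N)$-close.

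Let $R$ be the distribution given by Claim~\ref{claim:clip}. Couple $P$ and $R$ so that they disagree with probability $\tau\le j\sigma/N$, and let $(U,V)$ consist of $N$ independent draws from this coupling. Item~1 holds. By the choice of $N$,
\[
\kappa\sqrt{2N\ln(1/\delta_0)}=kne^{\eps}\sqrt{\frac{2\ln(k/\xi)}{N}}\le\frac1{4k},
\qquad
2N\kappa^2=\frac{2k^2n^2e^{2\eps}}{N}\le\frac1{4k}.
\]
So Theorem~\ref{thm:comp} gives Item~2. Finally, $J$ is binomial with parameters $N$ and $\tau$. Thus $\E[J]\le j\sigma$, and
\[
\E[\sigma^{-J}]=\big(1+\tau(\sigma^{-1}-1)\big)^N\le e^{j(1-\sigma)}\le\sigma^{-j},
\]
where the last step uses $1-\sigma\le\ln(1/\sigma)$.
\end{proof}

\begin{lemma}\label{lem:privacy}
Algorithm $Regenerate$ is $(1/2,5\xi)$-private.
\end{lemma}

\begin{proof}
Fix $F\subseteq X^N$, and let $f_t(T)$ be the probability that $t$ iterations started from $T$ end in $F$. We prove by induction on $t$ that for all $T,T'$, at any distance $j$,
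\begin{equation}\label{eq:ind}
f_t(T)\le e^{t\eps_0}\Big(f_t(T')+j\sigma^t+\sigma^{k+1-j}+t\delta_0\Big).
\end{equation}
The term $j\sigma^t$ pays for the survival of the branching process, and the term $\sigma^{k+1-j}$ pays for its ever exceeding $k$ rows.

Inequality~\eqref{eq:ind} is clear if $j=0$. It is also clear if $j\ge k+1$, or if $t=0$ and $j\ge1$, since the right-hand side is then at least $1$. Assume it holds for $t$, let $1\le j\le k$, and take $U,V,J$ from Claim~\ref{claim:step}. Applying~\eqref{eq:ind} to each outcome of $(U,V)$ and averaging, we get
\begin{align*}
f_{t+1}(T)=\E[f_t(U)]
&\le e^{t\eps_0}\Big(\E[f_t(V)]+\sigma^t\,\E[J]+\sigma^{k+1}\,\E[\sigma^{-J}]+t\delta_0\Big)\\
&\le e^{t\eps_0}\Big(e^{\eps_0}f_{t+1}(T')+\delta_0+j\sigma^{t+1}+\sigma^{k+1-j}+t\delta_0\Big).
\end{align*}
This implies~\eqref{eq:ind} for $t+1$.

With $t=k$ and $j=1$, Inequality~\eqref{eq:ind} gives
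\[
f_k(T)\le e^{1/2}\big(f_k(T')+2\sigma^k+\xi\big)\le e^{1/2}f_k(T')+5\xi .
\]
So the whole of $T_k$ is $(1/2,5\xi)$-private, and in particular its first row is.
\end{proof}

The utility analysis is short, because biases add.

\begin{lemma}\label{lem:utility}
Algorithm $Regenerate$ has bias at most $k\alpha$.
\end{lemma}

\begin{proof}
Fix $c\in C$. By Observation~\ref{obs:basic}(ii), $\big|\E[Q_c(T_t)\mid T_{t-1}]-Q_c(T_{t-1})\big|\le\alpha$. Therefore $|\E[Q_c(T_k)]-Q_c(T_0)|\le k\alpha$. The rows of $T_k$ are identically distributed, so the output satisfies $c$ with probability $\E[Q_c(T_k)]$.
\end{proof}

Together, the two lemmas prove the following theorem, which does not depend on the size of the domain or on the class.

\begin{theorem}\label{thm:amplify}
Let $M$ be an $(\alpha,\eps,\delta,n)$-sampler for $C$ with $n\delta\le\rho<1$, and let $0<\xi\le1/e$. Then $Regenerate$ is a $(k\alpha,1/2,5\xi,N)$-sampler for $C$ that makes $kN$ calls to $M$.
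\end{theorem}

\section{Sanitization with Pure Privacy}

We now take $X=X_d$. We remove $\delta$ from a single row first and assemble a database afterwards. In this order, $\xi$ has to be only about $2^{-d}$, whatever the size of the output database.

\begin{center}
\fbox{\parbox{.94\textwidth}{
{\bf Algorithm $Purify$}\\
{\bf Parameters:} $M$ and $\rho$ as in $Regenerate$, $\eta\in(0,1)$, $\eps'\in(0,1]$, and an integer $s\ge2$. Let $k,N$ be the values used by $Regenerate$ for $\xi=\eta\,2^{-d-3}$.\\
{\bf Input:} a database $S\in X_d^m$, where $m\ge sN/\eps'$.
\begin{enumerate}
\item Let $W$ be the algorithm on $X_d^N$ that outputs a uniform element of $X_d$ with probability $\eta$, and otherwise runs $Regenerate$.
\item Output the results of $s$ independent runs of $W^{(m)}$ on $S$.
\end{enumerate}}}
\end{center}

\begin{lemma}\label{lem:purify}
Algorithm $Purify$ is $(\eps',0)$-private. Its output rows are independent samples from a distribution $P_S$ with $|P_S(c)-Q_c(S)|\le k\alpha+\eta$ for all $c\in C$.
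\end{lemma}

\begin{proof}
Let $p,p'$ be the probabilities that $Regenerate$ outputs a given string on two databases at distance $1$. By Theorem~\ref{thm:amplify}, $p\le e^{1/2}p'+\frac58\eta2^{-d}$. Since $\frac{13}8<e^{1/2}$,
\[
(1-\eta)p+\eta2^{-d}\le e^{1/2}\big((1-\eta)p'+\eta2^{-d}\big).
\]
Hence $W$ is $(1/2,0)$-private. By Theorem~\ref{thm:sub}, $W^{(m)}$ is $(N/m,0)$-private, and so the $s$ runs together are $(\eps',0)$-private. The bias of $W$ is at most $k\alpha+\eta$, and by Observation~\ref{obs:basic}(ii) the same holds for $W^{(m)}$.
\end{proof}

Taking $s=s(\eta,\beta')$ from Theorem~\ref{thm:vc}, we obtain a sanitizer.

\begin{theorem}\label{thm:pure}
Let $M$ be an $(\alpha,\eps,\delta,n)$-sampler for a class $C$ over $X_d$, with $n\delta\le\rho<1$. Let $\eta,\beta'\in(0,1)$ and $\eps'\in(0,1]$, and put
\[
k=\left\lceil\frac{2\ln(2^{d+3}/\eta)}{\ln(1/\rho)}\right\rceil .
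\]
Then $Purify$ is a $(k\alpha+2\eta,\ \beta',\ \eps',\ 0,\ m)$-sanitizer for $C$ that makes at most $km$ calls to $M$, where
\[
m=O\left(\frac{\VC(C)+\ln(2/\beta')}{\eta^2\,\eps'}\cdot k^4n^2e^{2\eps}\Big(d+\ln\frac{k}{\eta}\Big)\right).
\]
\end{theorem}

It is important that $k$ does not depend on $n$. We can therefore fix $k$ first and then ask for a sampler of bias much smaller than $1/k$, however many rows it needs.

\begin{theorem}\label{thm:main}
Let $C_d$ be a class over $X_d$ for every $d$, with $\VC(C_d)\le\poly(d)$. The following are equivalent.
\begin{enumerate}
\item There is an algorithm that, given $d$ and $\alpha,\beta,\eps\in(0,1)$, is an $(\alpha,\beta,\eps,0,n)$-sanitizer for $C_d$, where $n$ and the running time are $\poly(d,1/\alpha,\log(1/\beta),1/\eps)$.
\item There are a constant $\rho<1$ and an algorithm that, given $d$ and $\alpha$, is an $(\alpha,\alpha,\eps,\rho/n,n)$-sanitizer for $C_d$, where $n$, $e^{\eps}$, and the running time are $\poly(d,1/\alpha)$.
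\item There are a polynomial $p\ge2$ and an algorithm that, given $d$ and $\alpha$, is an $(\alpha,\eps,\delta,n)$-sampler for $C_d$ with $n\delta\le1-1/p(d)$, where $n$, $e^{\eps}$, and the running time are $\poly(d,1/\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item~1 clearly implies Item~2, and Item~2 implies Item~3 by Observation~\ref{obs:basic}(i). Assume Item~3, and let $\alpha',\beta',\eps'$ be the parameters requested in Item~1. Put $\eta=\alpha'/4$ and $\rho=1-1/p(d)$. Since $\ln(1/\rho)\ge1/p(d)$, the number $k$ in Theorem~\ref{thm:pure} is $O\big(p(d)(d+\log(1/\alpha'))\big)$. Apply that theorem to the sampler of bias $\alpha'/(2k)$. The error is at most $\alpha'$. The values $n$ and $e^{\eps}$ are polynomial in $d$ and $1/\alpha'$, so the size of the database, the number of calls, and the time per call are all polynomial as required.
\end{proof}

\begin{remark}
The bound $1-1/p(d)$ in Item~3 cannot be replaced by $1$ if one-way functions exist. By Example~\ref{ex:copy}, every class would then satisfy Item~3. But Ullman and Vadhan~\cite{UV} showed, under this assumption, that for some constant error there is no polynomial-time sanitizer for the two-way marginals over $X_d$.
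\end{remark}

\section{From Approximate Sanitization to Pure Proper Learning}\label{sec:learn}

A {\em consistency algorithm} for $C$ receives labeled examples and outputs a concept in $C$, which agrees with all of the examples if some concept does. As in~\cite{BNS}, our learner sanitizes the positive and the negative examples separately. We make the bias so small that, with high probability, no synthetic example is mislabeled.

\begin{theorem}\label{thm:learn}
Suppose that $\{C_d\}$ satisfies the conditions of Theorem~\ref{thm:main} and has a polynomial-time consistency algorithm. Then for all $\gamma,\beta,\eps\in(0,1)$ there is an $(\eps,0)$-private proper learner for $C_d$, with error $2\gamma$ and confidence $1-\beta$, that runs in time $\poly(d,1/\gamma,1/\beta,1/\eps)$.
\end{theorem}

\begin{proof}
Let $s=s(\gamma/4,\beta/8)$ and $b=\min\{\gamma/4,\beta/(8s)\}$. As in the proof of Theorem~\ref{thm:main}, choose the parameters of $Purify$ so that it is $(\eps/3,0)$-private, outputs $s$ rows, and has $k\alpha+\eta\le b$. It runs in polynomial time on databases of some size $m\ge s$. The learner takes $\ell$ labeled examples and acts as follows.
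\begin{enumerate}
\item Add Laplace noise of scale $3/(\eps\ell)$ to the fraction of positive examples, obtaining $\hat p_1$. Let $\hat p_0=1-\hat p_1$, and call a label $y$ {\em active} if $\hat p_y\ge\gamma/2$.
\item For $y\in\{0,1\}$, let $S^y$ consist of the first $m$ examples labeled $y$, padded with $0^d$ if necessary. Let $\hat S^y$ be the output of $Purify$ on $S^y$.
\item For each active $y$, give the rows of $\hat S^y$ the label $y$. Run the consistency algorithm on these rows and return its output $h$.
\end{enumerate}

Step~1 is $(\eps/3,0)$-private~\cite{DMNS06}. Changing one example replaces at most one element of each multiset $S^y$, and the output distribution of $Purify$ does not depend on the order of its input. So the learner is $(\eps,0)$-private.

For the utility analysis, fix a target concept and a distribution. Let $p_y$ be the probability of label $y$, and let $D_y$ be the distribution conditioned on that label. By the Chernoff bound and the Laplace tail bound, a polynomial $\ell$ ensures the following with probability at least $1-\beta/4$: $|\hat p_1-p_1|\le\gamma/4$, and every label with $p_y\ge\gamma/4$ appears at least $m$ times. In particular, every active label then has $p_y\ge\gamma/4$.

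Fix $y$ with $p_y\ge\gamma/4$. Extend the sample to an infinite independent sequence. Its first $m$ examples labeled $y$ are independent samples from $D_y$, and on the event above they form $S^y$. For this database, each of the following fails with probability at most $\beta/8$:
\begin{itemize}
\item[$E_1$:] $|Q_g(S^y)-D_y(g)|\le\gamma/4$ for all $g\in C_d$.
\item[$E_2$:] $|Q_g(\hat S^y)-Q_g(S^y)|\le\gamma/4+b$ for all $g\in C_d$.
\item[$E_3$:] The target concept gives every row of $\hat S^y$ the label $y$.
\end{itemize}
For $E_1$ and $E_2$ this follows from Theorem~\ref{thm:vc} and Lemma~\ref{lem:purify}. For $E_3$, each of the $s$ rows is mislabeled with probability at most $b$.

All of these events hold together with probability at least $1-\beta$. By $E_3$, $h$ agrees with all the rows in Step~3. By $E_1$ and $E_2$, it errs with probability at most $3\gamma/4$ under $D_y$ for each active $y$. At most one label is inactive, and its probability is at most $3\gamma/4$. So the error of $h$ is at most $2\gamma$.
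\end{proof}

\section{A Lower Bound for Oblivious Purification}

An {\em oblivious purifier} is a randomized algorithm $B$ that receives a database in $X_d^m$ and outputs an element of $X_d$. It may call a sampler $M$ on adaptively chosen databases, and each call uses fresh coins. It knows the parameters of $M$, and has no other access to $M$ or to the class. Algorithm $W$ from $Purify$ is an example. With $\eta=1/4$, it has bias at most $1/2$ whenever the bias of $M$ is at most a small constant times $\min\{1,\ln(1/\rho)/d\}$. We show that this requirement is necessary.

The idea is to let the strings carry hidden marks. Each call spoils a row with probability about $\alpha$, so the output must descend from an input row through about $1/\alpha$ calls at most. Each call preserves the identity of the row's owner with probability about $\rho$. The output therefore identifies an input row with probability about $\rho^{1/\alpha}$. Pure privacy forces this probability to be exponentially small in $d$.

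\begin{theorem}\label{thm:lower}
Let $d\ge40$ be even, $0<\alpha\le1/2$, $0<\rho\le1$, and $n\ge10/\alpha$. Let $B$ be an oblivious purifier that takes $m$ rows and makes at most $q$ calls, where $K=m+q(n+1)+1$ is at most $2^{d/12}$. Suppose that for every predicate $c$ and every $(\alpha,1,\rho/n,n)$-sampler $M$ for $\{c\}$, the algorithm $B^M$ is a $(1/2,1,0,m)$-sampler for $\{c\}$. Then
\[
\alpha\le\frac{10\ln(1/\rho)}{d}.
\]
In particular, no such $B$ exists for $\rho=1$.
\end{theorem}

\begin{proof}
Let $L=2^{d/2}$. There are $m+2$ {\em types}: $\dead$, $\anon$, and the {\em owners} $1,\dots,m$. Fix a partition of $X_d$ into blocks $Y_z$, one for each type $z$, where every block other than $Y_{\dead}$ has size $L$. Given a permutation $\pi$ of $X_d$, the strings of type $z$ are those in $\pi(Y_z)$. Let $c$ accept exactly the strings that are not dead.

\paragraph{The sampler.}
On $n$ rows, $M$ picks one of them uniformly, called the {\em parent}, and determines a type as follows.
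\begin{itemize}
\item With probability $\alpha$ it {\em resets}: the type is $\anon$ with probability $1/10$, and $\dead$ otherwise.
\item If it does not reset, it takes the type of the parent, except that an owner is replaced by $\anon$ with probability $1-\rho$.
\end{itemize}
It then outputs a uniformly random string of this type.

On input $S$, the output satisfies $c$ with probability $\alpha/10+(1-\alpha)Q_c(S)$, so the bias is at most $\alpha$. Each of the types $\dead$ and $\anon$ has probability at least $\alpha/10\ge1/n$. Changing one row changes each of these probabilities by at most $1/n$, and hence by a factor of at most $2$. It increases the probability of any set of owners by at most $\rho/n$. So $M$ is an $(\alpha,1,\rho/n,n)$-sampler for $\{c\}$, for every $\pi$.

\paragraph{An ideal experiment.}
In the {\em real} experiment, $\pi$ is uniformly random, and $B$ is run on $m$ independent random strings of prescribed types. Call a string {\em invented} if its first appearance is in a query or in the output of $B$. In the {\em ideal} experiment, every input row and every answer of $M$ is a uniformly random string that has not appeared before, and is declared to have the type that was prescribed or determined for it. Every invented string is declared dead.

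We claim that the probability of any event concerning the type of the output differs between the two experiments by at most
\[
\zeta=2K^2/L\le2^{1-d/3}.
\]
Indeed, sample $\pi$ lazily. To hand $B$ a string of type $z$, draw a uniform $w\in Y_z$. With probability at most $K/L$ the value $\pi(w)$ is already defined, and otherwise it is a uniformly random new string. When $B$ invents a string, draw its preimage uniformly among those still unused. It falls outside $Y_{\dead}$ with probability at most $(m+1)L/(2^d-K)\le2K/L$. There are at most $K$ such steps, and the experiments are identical until one of these exceptional events occurs.

\paragraph{Accuracy forces a leak.}
Let input row $u$ have type $u$, for $u=1,\dots,m$. In the ideal experiment, the view of $B$ is independent of the coins that $M$ uses to choose parents and types. Start from the output of $B$, and move to the parent as long as the current string was produced by a call. This path passes through some number $r\ge0$ of distinct calls, and ends at an input row or at an invented string. Let $I$ be the indicator of the first case, and let $Z=I\cdot(1-\alpha)^r$.

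Condition on the view and on all the parents. With probability $(1-\alpha)^r$ no call on the path resets, and then the output satisfies $c$ exactly when $I=1$. Otherwise the latest reset decides, and the output satisfies $c$ with probability $1/10$. So in the ideal experiment the output satisfies $c$ with probability at most $\E[Z]+1/10$. In the real experiment all input rows satisfy $c$, so the output does with probability at least $1/2$. Therefore $\E[Z]\ge2/5-\zeta\ge1/e$.

Put $\theta=1+\ln(1/\rho)/\alpha$. Since $1-\alpha\le e^{-\alpha}$, we have $(1-\alpha)\rho\ge(1-\alpha)^{\theta}$. By Jensen's inequality, the type of the output in the ideal experiment is an owner with probability
\[
\E\big[I\cdot((1-\alpha)\rho)^r\big]\ge\E[Z^{\theta}]\ge(\E[Z])^{\theta}\ge e^{-\theta}.
\]
In the real experiment this probability is at least $e^{-\theta}-\zeta$.

\paragraph{Privacy forbids a leak.}
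Fix $u$, and replace input row $u$ by a random dead string. In the ideal experiment no string of type $u$ now appears. So in the real experiment the output has type $u$ with probability at most $\zeta$. Apply the $(1,0)$-privacy of $B^M$ for each fixed $\pi$ and each fixed pair of inputs, and average. It follows that on the original input the output has type $u$ with probability at most $e\zeta$. Summing over $u$,
\[
e^{-\theta}\le(em+1)\zeta\le6K^3/L\le6\cdot2^{-d/4}.
\]
Hence $\ln(1/\rho)/\alpha\ge\frac d4\ln2-\ln6-1$, which is at least $d/10$ for $d\ge40$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} M.~Anthony and P.~L. Bartlett: {\em Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem{BBG} B.~Balle, G.~Barthe, and M.~Gaboardi: Privacy amplification by subsampling: Tight analyses via couplings and divergences. In {\em NeurIPS}, 2018.

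\bibitem{BBKN} A.~Beimel, H.~Brenner, S.~P. Kasiviswanathan, and K.~Nissim: Bounds on the sample complexity for private learning and private data release. {\em Machine Learning}, 94(3):401--437, 2014.

\bibitem{BNS} A.~Beimel, K.~Nissim, and U.~Stemmer: Private learning and sanitization: Pure vs.\ approximate differential privacy. arXiv:1407.2674, 2014.

\bibitem{BLR} A.~Blum, K.~Ligett, and A.~Roth: A learning theory approach to noninteractive database privacy. {\em J. ACM}, 60(2):12, 2013.

\bibitem{Stable} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell: Stability is stable: Connections between replicability, privacy, and adaptive generalization. In {\em STOC}, 2023.

\bibitem{BNeS} M.~Bun, J.~Nelson, and U.~Stemmer: Heavy hitters and the structure of local privacy. In {\em PODS}, 2018.

\bibitem{DS} P.~Dharangutte and A.~Sanyal: The sample complexity of private PAC learning. arXiv:2612.50950.

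\bibitem{DKMMN06} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor: Our data, ourselves: Privacy via distributed noise generation. In {\em EUROCRYPT}, 2006.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith: Calibrating noise to sensitivity in private data analysis. In {\em TCC}, 2006.

\bibitem{DNRRV} C.~Dwork, M.~Naor, O.~Reingold, G.~N. Rothblum, and S.~Vadhan: On the complexity of differentially private data release: Efficient algorithms and hardness results. In {\em STOC}, 2009.

\bibitem{DRV} C.~Dwork, G.~N. Rothblum, and S.~Vadhan: Boosting and differential privacy. In {\em FOCS}, 2010.

\bibitem{FMTT} V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta: Privacy amplification by iteration. In {\em FOCS}, 2018.

\bibitem{Fitz} J.~Fitzsimons: Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

\bibitem{KLNRS} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith: What can we learn privately? {\em SIAM J. Comput.}, 40(3):793--826, 2011.

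\bibitem{LWMW} Y.~Lin, E.~Wang, Y.-A. Ma, and Y.-X. Wang: Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.

\bibitem{NST} M.~Noivirt, J.~Sorrell, and E.~Tsfadia: Computationally efficient replicable learning of parities and applications. arXiv:2602.09499, 2026.

\bibitem{PBTB} C.~Pierquin, A.~Bellet, M.~Tommasi, and M.~Boussard: Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895, 2026.

\bibitem{Structured} {\em Pure privacy for structured problems in polynomial time}. arXiv:2612.34609, 2026.

\bibitem{RSSS} S.~Raskhodnikova, S.~Sivakumar, A.~Smith, and M.~Swanberg: Differentially private sampling from distributions. In {\em NeurIPS}, 2021.

\bibitem{UV} J.~Ullman and S.~Vadhan: PCPs and the hardness of generating private synthetic data. In {\em TCC}, 2011.

\bibitem{Zou} Z.~Zou: Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

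\end{thebibliography}

\end{document}
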